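# Smoothed Virtual Double Oracle: Polylogarithmic Populations from a Single Small Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Population methods solve a zero-sum game by growing a set of strategies with a best-response oracle. The rates known for Online Double Oracle and Virtual Double Oracle (VDO) depend on the final population size, which in the worst case equals the number $N$ of pure strategies. We show that this worst case does not survive a small amount of noise. Take any game and give each pure strategy, once and before play, an independent random bonus of scale $\sigma$. With high probability, unmodified VDO discovers only $O(\sigma^{-2}\ln N\ln T)$ strategies in $T$ rounds and has full-game exploitability $O(\sigma^{-1}\sqrt{\ln N\ln T/T})$. A deterministic variant finds an *exact* Nash equilibrium with $O(\sigma^{-2}\ln N\ln(N/\sigma))$ best-response calls, and no population method can improve the exponent of $\sigma$. Under independent Gaussian noise on the payoff entries, $O(\sigma^{-2}\varepsilon^{-2}\ln^2N)$ calls give exploitability $\varepsilon$. The proofs rest on a bound for the number of best responses along a path. It holds for all short paths at once, including paths chosen with knowledge of the noise.

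## 1 Introduction

Double Oracle (DO) (McMahan et al., 2003) and PSRO (Lanctot et al., 2017) are used on games with too many pure strategies to list. They are useful only if the population of discovered strategies stays far smaller than the game. The convergence theory of their online versions takes this as given. Online Double Oracle (ODO) has rate $O(\sqrt{k\ln k/T})$, where $k$ is the final population size (Dinh et al., 2022). Wang, Aristi Reina and Papadaki (2026) introduce VDO and obtain $O(\sqrt{k/T})$ against the discovered strategies, assuming a budget on insertion costs. They note that their analysis gives no population-independent finite-time rate.

**The worst case leaves no room.** On the bigger-number game of Zhang and Sandholm (2024), every meta-solver can be made to discover all $N$ strategies. Li and Huang (2026) prove this and ask which games admit bounds polynomial in $\ln N$. Even arbitrary randomised algorithms with best-response oracles need time $\tilde\Omega(\sqrt N)$ (Hazan and Koren, 2016). We show that polylogarithmic bounds hold for most games near *any* given game, in the sense of smoothed analysis (Spielman and Teng, 2004).

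**The response target controls the population.** Noise alone does not suffice. On the bigger-number game, DO's restricted equilibria and best responses are strict with constant margins, so small noise leaves its run unchanged. VDO responds to the opponent's average over the whole history, the same average from which it reconstructs a newcomer's weight. In $T$ rounds this target travels an $\ell_1$-distance of at most $2\ln T$. We prove that in a perturbed game, a short path has few best responses.

**The noise is drawn only once.** For a path fixed in advance, such a statement follows from the stability of perturbed leaders (Kalai and Vempala, 2005). VDO's path depends on the noise, and it heads towards an equilibrium, where the opponent makes many strategies tie exactly. The oracle is exact and supplies no fresh randomness. We therefore need a bound that is uniform over paths.

**Contributions.** (1) We bound the number of near-best responses along all short paths (Theorem 3). (2) We deduce polylogarithmic populations and full-game rates for VDO, under random strategy bonuses (Theorem 7) and under Gaussian noise on every entry (Theorem 9). (3) We give a deterministic algorithm that solves a game with random bonuses exactly, using polylogarithmically many calls (Theorem 11). (4) We show that the exponent of $\sigma$ in the bonus model and the exponent of $\varepsilon$ in the entrywise model are optimal (Proposition 12).

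## 2 Background

**Two-player zero-sum games.** The pure strategy sets $S_1,S_2$ have size at most $N$, where $N\ge2$. For a payoff matrix $A$ and mixed strategies $x,y$, put $u_1(x,y)=x^\top Ay=-u_2(y,x)$. Full-game exploitability is
$$\mathrm{Exploit}(x,y)=\max_{a\in S_1}u_1(a,y)+\max_{b\in S_2}u_2(b,x).$$
It vanishes exactly at Nash equilibria. A *$\lambda$-best response* is a pure strategy whose utility is within $\lambda$ of the maximum. The oracle returns an exact best response, with arbitrary tie-breaking. Paths are polygonal, and lengths are measured in $\ell_1$.

**VDO and discounted VDO.** The parameters are a learning rate $\eta>0$, a discount $\beta\in[1,\infty)$ and a schedule of positive integers $m(1),m(2),\dots$. VDO proper has $\beta=1$.

Player $i$ starts with a population $\Pi_i$ of one strategy. In round $t$ it plays its normalised weights $\pi_i^t$, then multiplies the weight of each $s\in\Pi_i$ by $\exp(\eta u_i(s,\pi_{-i}^t))$. Write
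$$\bar\pi_i^t=\frac1t\sum_{r\le t}\pi_i^r,\qquad U_i^t(s)=t\,u_i(s,\bar\pi_{-i}^t),\qquad \gamma=\eta/\beta .$$
The player makes a *check* after round 1, and afterwards $m(|\Pi_i|)$ rounds after its previous check. A check after round $t$ requests a best response to $\bar\pi_{-i}^t$. If the response is new, it is inserted and all of the player's weights are reset to $\exp(\gamma U_i^t(s))$. Let $\Pi_i^{\rm fin}$ be the population after round $T$, and let $k=\max_i|\Pi_i^{\rm fin}|$.

**Theorem 1** (Wang et al., 2026, Theorems 4 and 7). *Suppose payoffs lie in $[-1,1]$. For an insertion $e$ by player $i$ after round $t$, let $W_e^-$ and $W_e^+$ be the values of $\sum_{s\in\Pi_i}\exp(\gamma U_i^t(s))$ before and after it. Then*
$$\max_{s\in\Pi_i^{\rm fin}}U_i^T(s)-\sum_{t=1}^Tu_i(\pi_i^t,\pi_{-i}^t)\le\frac1\gamma\sum_e\ln\frac{W_e^+}{W_e^-}+\frac{\eta T}2 .$$

**Smoothed games.** Call a real random variable $g$ *$\sigma$-smooth* if it has a density $p$ with $p(x)\le\Pr(g>x)/\sigma$ for almost every $x$. Exponential, Laplace, logistic and Gumbel variables of scale $\sigma$ all qualify.

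**Definition 2** (Perturbation models). Fix an arbitrary matrix $A^0$ with entries in $[-\frac12,\frac12]$.

- In the *bonus model*, $A(a,b)=A^0(a,b)+g_1(a)-g_2(b)$, where the bonuses $g_i(s)$ are independent and $\sigma$-smooth.
- In the *entrywise model*, $A=A^0+\sigma G$, where $G$ has independent standard normal entries.

Algorithms have access only to $A$, and all guarantees refer to $A$. Throughout, $\sigma,\varepsilon\in(0,1]$, $\delta\in(0,\frac13)$ and $\kappa=\sqrt{2\ln(4N^2/\delta)}$.

We assume the noise is small enough that all entries of $A$ lie in $[-1,1]$ with probability at least $1-\delta$. This holds for exponential bonuses when $\sigma\le1/(2\ln(2N/\delta))$, and in the entrywise model when $\sigma\le1/(2\kappa)$. The letter $C$ denotes absolute constants.

## 3 VDO in Smoothed Games

### 3.1 Counting Responses Along a Path

Let $B$ be a fixed matrix with entries in $[-1,1]$ and at most $N$ rows and $N$ columns. Give its rows independent $\sigma$-smooth bonuses $g_a$. For a real vector $z$ indexed by the columns, define
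$$h(z)=\max_a\,[(Bz)_a+g_a],\qquad \mathrm{Near}(z)=\{a:(Bz)_a+g_a\ge h(z)-\sigma\}.$$

**Theorem 3** (Short paths have few responses). *Fix $L\ge\sigma$. With probability at least $1-\delta$, every path $\Gamma$ that starts at the origin and has length at most $L$ satisfies*
$$\Big|\bigcup_{z\in\Gamma}\mathrm{Near}(z)\Big|\le C\Big(\frac{L^2}{\sigma^2}\ln N+\ln\frac1\delta\Big).$$

*Proof sketch; details in Appendix A.1.* A path assigns each row a threshold, namely the bonus it would need to reach the maximum somewhere on the path. No bonus exceeds its threshold, and we must count those just below it. For thresholds fixed in advance, smoothness makes it exponentially unlikely that many bonuses lie just below while few lie above. Sampling $O(L^2/\sigma^2)$ increments replaces the path by a member of a small fixed family. The sampling error can be large for some rows, so we average a test function whose gain outweighs this error in every row. ∎

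From now on, let
$$K=C\big(\sigma^{-2}\ln N+\ln(1/\delta)\big),$$
with $C$ large enough for the next statement.

**Corollary 4** (Paths of mixed strategies). *In the bonus model, with probability at least $1-2\delta$, payoffs lie in $[-1,1]$ and the following holds for both players $i$. For every $\Lambda\ge0$ and every path of length at most $\Lambda$ in $\Delta(S_{-i})$, at most $(1+\Lambda)K$ strategies are $\sigma$-best responses to some point of the path.*

*Proof.* Up to a term that does not depend on $a$, we have $u_1(a,y)=(A^0y)_a+g_1(a)$. Cut the path into at most $1+\Lambda$ pieces of length at most 1. Join the start of each piece to the origin by a segment of length 1. Apply Theorem 3 with $B=A^0$, $L=2$ and failure probability $\delta/2$. For player 2, use $B=-(A^0)^\top$. ∎

**Remark 5** (Exact equilibria are sparse). The argument treats each player separately, so it also applies to general-sum bimatrix games with bonuses. Taking $\Lambda=0$ shows that, with high probability, *every* exact Nash equilibrium has supports of size at most $K$. Support enumeration then finds one with $N^{O(K)}$ linear programs. This is an exact counterpart of the approximation theorem of Lipton et al. (2003).

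### 3.2 From Population Size to Full-Game Exploitability

The next lemma puts the few-leaders argument of Gofer et al. (2013) into the accounting of Theorem 1. It does not use noise.

**Lemma 6.** *If payoffs lie in $[-1,1]$, then*
$$\mathrm{Exploit}(\bar\pi_1^T,\bar\pi_2^T)\le\frac{2\beta k}{\eta T}+\eta+\frac4T\sum_{j=1}^km(j).$$

*Proof.* Consider the lag $\max_{s\in S_i}U_i^t(s)-\max_{s\in\Pi_i}U_i^t(s)$. It is zero initially and after each check, and it grows by at most 2 per round. The insertion that takes the population from size $j$ to size $j+1$ therefore has
$$\ln(W_e^+/W_e^-)\le\ln(1+e^{2\gamma m(j)})\le1+2\gamma m(j).$$
The final lag is at most $2m(|\Pi_i^{\rm fin}|)$. By Theorem 1, player $i$'s regret against all of $S_i$ is at most $k/\gamma+\eta T/2+2\sum_{j\le k}m(j)$. Exploitability is the sum of the two regrets divided by $T$. ∎

**Theorem 7** (VDO: a population-independent rate). *In the bonus model, put $K_T=1+(1+2\ln T)K$. With probability at least $1-2\delta$, the following hold for all horizons $T$ and all initial strategies.*

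1. *For every $\eta$, $\beta$ and schedule, $k\le K_T$.*
2. *If $\eta=\sqrt{\beta K_T/T}\le1$ and $m(j)\le1/\eta$ for all $j$, then*
$$\mathrm{Exploit}(\bar\pi_1^T,\bar\pi_2^T)\le7\sqrt{\beta K_T/T}.$$

*Proof.* Since $\|\bar\pi_{-i}^t-\bar\pi_{-i}^{t-1}\|_1\le2/t$, the response targets lie on a path of length at most $2\ln T$. Corollary 4 gives the first claim, counting one initial strategy. Lemma 6 then bounds exploitability by $(2\beta+4)K_T/(\eta T)+\eta\le7\eta$. ∎

If $\sigma$ is unknown, taking $\eta=T^{-1/2}$ and $m(j)\le\sqrt T$ gives the bound $7\beta K_T/\sqrt T$. The population bound uses only the response target. It therefore also covers uniform resets with this target, fictitious play, and oracles that return arbitrary $\sigma$-best responses.

### 3.3 Noise on Every Entry

Entrywise noise averages out against a well-spread opponent. Suppose, however, that one opponent strategy holds a fixed share of the history. The noise in that one column then acts as a bonus on the rows. For $\alpha\in(0,1]$, put
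$$K'_\alpha=C(\alpha\sigma)^{-2}\ln^2(N/\delta).$$

**Corollary 8** (Histories with a heavy strategy). *Fix $\alpha$. In the entrywise model, with probability at least $1-2\delta$, payoffs lie in $[-1,1]$ and the following holds for both players $i$.*

*Let $0\le Y_0\le\dots\le Y_J$ be any coordinatewise nondecreasing sequence in $\mathbb R^{S_{-i}}$ with $Y_0(b)\ge\alpha\|Y_J\|_1>0$ for some $b$. Then at most $K'_\alpha$ strategies are $\frac{\alpha\sigma}{2\kappa}$-best responses to some $Y_j/\|Y_j\|_1$.*

Appendix A.2 gives the proof. VDO's history has a heavy strategy whenever its first checking intervals are long.

**Theorem 9** (VDO under Gaussian noise). *In the entrywise model, put $k^*=K'_{\varepsilon/2}+2$. Run VDO with*
$$\eta=\varepsilon,\qquad T=\lceil\beta k^*/\varepsilon^2\rceil,\qquad m(1)=m(2)=\lceil\varepsilon T\rceil,\qquad m(j)\le1/\varepsilon\ \text{ for }j\ge3.$$
*With probability at least $1-2\delta$, we have $k\le k^*$ and $\mathrm{Exploit}(\bar\pi_1^T,\bar\pi_2^T)\le23\varepsilon$.*

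*Proof.* Both players make their second check after round $T_0=1+\lceil\varepsilon T\rceil$. If $T_0>T$, then $k\le2$. Otherwise, the opponent uses at most two strategies in the first $T_0$ rounds, so one of them has cumulative probability at least $\varepsilon T/2$. Corollary 8 applies to the vectors $t\bar\pi_{-i}^t$ for $T_0\le t\le T$. Adding the initial strategy and the first response gives $k\le k^*$.

Since $\varepsilon T\ge1$, we have $\sum_{j\le k}m(j)\le4\varepsilon T+k^*/\varepsilon\le5\varepsilon T$. Lemma 6 gives the bound $2\varepsilon+\varepsilon+20\varepsilon$. ∎

## 4 Implicit VDO

### 4.1 Responding to the Next Average

Theorem 7 needs a number of rounds polynomial in the inverse accuracy. To reach an exact equilibrium, we keep the slowly moving target and change the inner learner. Each player's next contribution to its average is chosen as a best response to the opponent's *updated* average. Finding such a pair within the populations is itself a matrix game.

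> **Algorithm 1: Implicit VDO.**
> **Input:** step $\rho\in(0,\frac14]$, accuracy $\varepsilon$, and optionally a radius $r$.
>
> 1. Start with a pure profile $(x,y)$, the corresponding singleton populations, and $j=0$.
> 2. While $2(1-\rho)^j>\varepsilon$:
>    - Find a saddle point $(p,q)\in\Delta(\Pi_1)\times\Delta(\Pi_2)$ of $u_1(x',y')$, where $x'=(1-\rho)x+\rho p$ and $y'=(1-\rho)y+\rho q$.
>    - Add best responses to $y'$ and $x'$ to the populations.
>    - If neither was new, *accept*: set $(x,y)\leftarrow(x',y')$ and $j\leftarrow j+1$.
> 3. If $r$ is given, let $X\subseteq\Delta(S_1)$ and $Y\subseteq\Delta(S_2)$ consist of the strategies within distance $r$ of the current $x$ and $y$. Keep $X$ and $Y$ fixed, and repeat until neither response is new:
>    - Let $(x,y)$ be a saddle point of $u_1$ on $(X\cap\Delta(\Pi_1))\times(Y\cap\Delta(\Pi_2))$.
>    - Add best responses to $y$ and $x$ to the populations.
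> 4. Return $(x,y)$.

Each saddle point is found by a linear program that uses only payoffs between discovered strategies.

**Lemma 10.** *Each acceptance multiplies exploitability by at most $1-\rho$.*

*Proof.* At an acceptance, $p$ is optimal against $y'$ within $\Pi_1$, and $\Pi_1$ contains a full-game best response to $y'$. So $p$ is a full-game best response to $y'$, and likewise $q$ to $x'$. The terms $\rho\,p^\top Aq$ cancel in
$$\mathrm{Exploit}(x',y')=p^\top Ay'-x'^\top Aq=(1-\rho)(p^\top Ay-x^\top Aq)\le(1-\rho)\,\mathrm{Exploit}(x,y).\qquad∎$$

### 4.2 Convergence Guarantees

**Theorem 11** (Implicit VDO: best-response complexity).

1. *In the bonus model, take $\rho=\sigma/4$. With probability at least $1-2\delta$, Steps 1–2 reach exploitability at most $\varepsilon$ with $O(K\ln(2/\varepsilon))$ oracle calls.*
2. *In the bonus model, take $\rho=\sigma/4$, $\varepsilon=\delta^2\sigma^3/(24N)^2$ and $r=\sigma/2$. With probability at least $1-3\delta$, Algorithm 1 returns an exact Nash equilibrium, and the number of oracle calls is*
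$$O\Big(\Big(\frac{\ln N}{\sigma^2}+\ln\frac1\delta\Big)\ln\frac N{\sigma\delta}\Big).$$
3. *In the entrywise model, take $\rho=\varepsilon\sigma/(32\kappa)$. With probability at least $1-2\delta$, Steps 1–2 reach exploitability at most $\varepsilon$ with $O(\sigma^{-2}\varepsilon^{-2}\ln^2(N/\delta))$ oracle calls.*

*Proof sketch; details in Appendix B.* Every query lies close to the path of accepted profiles, so Corollaries 4 and 8 bound the number of insertions. For the second claim, random bonuses force a sufficiently accurate profile to lie within distance $\sigma/4$ of an exact equilibrium. Step 3 then finds one using only near-best responses to that single profile. ∎

For an explicit matrix, simulating the oracle requires only the rows and columns of discovered strategies. In the bonus model, an exact equilibrium is therefore found after reading $\tilde O(N/\sigma^2)$ payoff entries.

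## 5 Lower Bounds

A population method outputs a mixture of its initial strategy and its oracle responses. A lower bound on support size is thus a lower bound on its number of calls.

**Proposition 12.** *In parts 1 and 2, bonuses are exponential with a sufficiently small mean $\sigma$.*

1. *There is a matrix $A^0$ with $N=O(\sigma^{-2})$ such that, with probability at least $1-\sigma$, every profile of exploitability at most $\sigma$ uses $\Omega(\sigma^{-2}/\ln^2(1/\sigma))$ rows.*
2. *For each integer $1\le\ell\le1/\sigma$, there is a matrix $B$ with $\ln N=\Theta(\ell\ln(1/\sigma))$ such that, with probability at least $1-5\sigma$, some mixed strategy has $\Omega(\sigma^{-2}\ln N/\ln(1/\sigma))$ exact best responses.*
3. *Take the entrywise model with $A^0=0$ of size $s^2\times s^2$. With probability tending to one as $s\to\infty$, every profile using at most $s$ rows has exploitability at least $\sigma/(8\sqrt s)$.*

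The proof is in Appendix C. Part 1 shows that the exponent of $\sigma$ in Theorem 11(2) is optimal. Part 2 shows that, for paths of constant length, Theorem 3 is sharp up to a factor $\ln(1/\sigma)$. Part 3 shows that the entrywise model can require $\Omega(\sigma^2/\varepsilon^2)$ strategies. Hence the exponent of $\varepsilon$ in Theorem 11(3) is optimal, and Theorem 11(2) has no entrywise analogue.

## 6 Related Work

**Double Oracle family.** The bounds of Dinh et al. (2022) and Wang et al. (2026) contain the realised population size. Assos et al. (2023) remove it for a DO variant, at a cost exponential in a combinatorial dimension of the game and in $1/\varepsilon$. The closest positive result is that of Dziwoki and Horčík (2025). They obtain $O(\ln N/\varepsilon^2)$ iterations of stochastic fictitious play, using a stronger oracle that perturbs all $N$ utilities afresh at each call. Our results use the ordinary oracle of one fixed game, and they include exact solution.

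**Smoothed analysis of games.** Smoothed bounds for the simplex method (Spielman and Teng, 2004) and for gradient methods in zero-sum games (Anagnostides and Sandholm, 2024) are polynomial in the size of the matrix. Random action costs appear as a perturbation model in Attias et al. (2025). Under entrywise noise, bimatrix games remain PPAD-hard (Boodaghians et al., 2020), in contrast with Remark 5.

**Sources of the techniques.** Theorem 3 can be read as a uniform version of winner-gap and perturbed-leader estimates (Beier and Vöcking, 2006; Kalai and Vempala, 2005). Its sampling step applies Maurey's method, used for games by Althöfer (1994), to the increments of a path. Averaging a uniform inequality over random sparse approximations follows the margin analysis of Schapire et al. (1998).

Step 2 of Algorithm 1 is an implicit discretisation of continuous-time fictitious play, whose contraction is classical (Harris, 1998). Keeping queries near a centre is familiar from stabilised column generation (Wentges, 1997). Step 3 is a two-player form of the boxstep method (Marsten et al., 1975).

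## 7 Discussion and Limitations

**What the historical average does.** VDO keeps the opponent's average in order to give newcomers the right weights. Using that average as the response target has a second effect. It confines the queries to a short path, and in a perturbed game this makes the population polylogarithmic in the size of the game.

**Scope and limitations.** The noise must be independent across pure strategies. Perturbing only the leaves of a game tree is not covered, and neither are bounded laws such as the uniform distribution. Theorem 9 needs long initial checking intervals, and we do not claim that the dependence on $\sigma$ is optimal in the entrywise model. Our bounds count oracle calls and assume exact payoffs and exact linear programming. The constants are large and have not been optimised.

## A Proofs for VDO in Smoothed Games

### A.1 Short paths have few responses: Theorem 3

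Dividing $g$, $z$ and $L$ by $\sigma$, we may assume $\sigma=1$ and $L\ge1$.

**A test function.** Define
$$\psi(x)=\begin{cases}\frac14e^{2x},&x\le0,\\-1,&x>0.\end{cases}$$
Let $g$ be 1-smooth, with density $p$ and tail $\bar F(x)=\Pr(g>x)$. Since $p\le\bar F$, the function $e^x\bar F(x)$ is nondecreasing. For every real $b$, it follows that $p(b-u)\le e^u\bar F(b)$ for almost every $u\ge0$. Hence
$$\mathbb E\big[e^{2(g-b)};\,g\le b\big]=\int_0^\infty e^{-2u}p(b-u)\,du\le\bar F(b).$$
Using $e^v\le1+2v$ on $[0,\frac14]$, we obtain
$$\mathbb E\,e^{\psi(g-b)}\le1+\tfrac12\bar F(b)-(1-e^{-1})\bar F(b)\le1.\tag{1}$$

**A fixed family of sketches.** Put $M=\lceil8L^2\rceil$ and $\tau=L/M\le\frac18$. A *sketch* consists of:

- a row $a_0$;
- vectors $v_1,\dots,v_M$, each of which is zero or a signed coordinate vector;
- integers $\theta_0=0,\theta_1,\dots,\theta_M$ with $|\theta_j-\theta_{j-1}|\le1$.

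There are at most $N(6N+3)^M$ sketches. For each, put $\tilde z_j=\tau(v_1+\dots+v_j)$, with $\tilde z_0=0$, and
$$f(a)=g_{a_0}+2+\min_{0\le j\le M}\big[\theta_j-(B\tilde z_j)_a\big].$$
Fix a sketch and condition on $g_{a_0}$. Then $f$ is deterministic and the remaining bonuses are independent. By (1), $\mathbb E\exp\sum_{a\ne a_0}\psi(g_a-f(a))\le1$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, every sketch satisfies
$$\sum_{a\ne a_0}\psi(g_a-f(a))\le D:=\ln N+M\ln(6N+3)+\ln(1/\delta).\tag{2}$$
Fix bonuses for which (2) holds. All randomness in the rest of the proof is auxiliary.

**Sampling a sketch of a given path.** Let $\Gamma$ be any path as in the theorem. It may depend on the bonuses. Choose points $z_0=0,z_1,\dots,z_M$ that divide it into arcs of equal length, which is at most $\tau$.

Let $a_0$ maximise $g_a$, so that $h(0)=g_{a_0}$. Set $\theta_j=\lceil h(z_j)-h(0)\rceil$. Since $h$ is 1-Lipschitz in $\ell_1$, consecutive $\theta_j$ differ by at most 1.

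Draw the $v_j$ independently as follows. With $w=z_j-z_{j-1}$, let $v_j=\operatorname{sign}(w_b)e_b$ with probability $|w_b|/\tau$, and let $v_j=0$ with the remaining probability. Then $\mathbb E\tilde z_j=z_j$, and every outcome is a sketch.

For each row, define its deficit and its sampling error by
$$d_a=\min_j\big[h(z_j)-(Bz_j)_a-g_a\big]\ge0,\qquad \xi_a=\max_j\big|(B\tilde z_j-Bz_j)_a\big|.$$
Because $h(z_j)\le g_{a_0}+\theta_j\le h(z_j)+1$, we have
$$d_a+2-\xi_a\le f(a)-g_a\le d_a+3+\xi_a.\tag{3}$$
The variables $\tau(Bv_j)_a$ are independent and lie in $[-\tau,\tau]$, and $M\tau^2\le\frac18$. Hoeffding's maximal inequality gives
$$\Pr(\xi_a\ge x)\le2\exp\big(-x^2/(2M\tau^2)\big)\le2e^{-4x^2}\qquad(x>0).\tag{4}$$

**Averaging over the sketch.** By (4), $\xi_a\le1$ with probability at least $0.96$. In that case (3) gives $-d_a-4\le g_a-f(a)\le0$, so $\psi(g_a-f(a))\ge\frac14e^{-8}e^{-2d_a}$.

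The only negative value of $\psi$ is $-1$, and by (3) it requires $\xi_a>d_a+2$. This has probability at most $2e^{-4(d_a+2)^2}\le2e^{-16}e^{-2d_a}$. Therefore, for every row,
$$\mathbb E\,\psi(g_a-f(a))\ge\big(0.24e^{-8}-2e^{-16}\big)e^{-2d_a}\ge\tfrac15e^{-8}e^{-2d_a}.$$
Taking expectations in (2) yields $\sum_{a\ne a_0}e^{-2d_a}\le5e^8D$.

Finally, suppose $a\in\mathrm{Near}(z)$ for some $z\in\Gamma$. The point $z$ is within $\tau$ of some $z_j$, and $h(z)-(Bz)_a$ is 2-Lipschitz. Hence $d_a\le1+2\tau\le2$. There are thus at most $1+5e^{12}D$ such rows. Since $M\le9L^2$, the theorem follows. ∎

### A.2 Histories with a heavy strategy: Corollary 8

**Modifying the Gaussian tail.** Let $Z$ be standard normal. Put $Z'=Z$ if $Z\le\kappa$, and otherwise let $Z'$ be $\kappa$ plus an independent exponential variable of mean 1. Below $\kappa$, the ratio of density to tail is the same as for $Z$. This ratio is increasing, and at $\kappa$ it is at most $\kappa+1/\kappa\le2\kappa$. Above $\kappa$, the ratio equals 1. Thus $\sigma Z'$ is $\sigma'$-smooth, where $\sigma'=\sigma/(2\kappa)$.

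The event $\max_{a,b}|G(a,b)|\le\kappa$ has probability at least $1-2N^2e^{-\kappa^2/2}=1-\delta/2$. On it, the modification changes no entry of $G$ or of $-G$.

**One column as a bonus.** Fix a column $b$ and condition on all other columns. Let $B$ agree with $A^0$ in column $b$ and with $A$ elsewhere. If $B$ has an entry outside $[-1,1]$, then so does $A$, and our standing assumption accounts for this event.

Otherwise, apply Theorem 3 with the modified variables $g_a=\sigma G(a,b)'$, smoothness $\sigma'$, length $L=3/\alpha$ and failure probability $\delta/(4N)$. Do this for every column, and symmetrically for every row using $-A^\top$. With probability at least $1-2\delta$, payoffs lie in $[-1,1]$, no entry is modified, and all these applications succeed.

**The rescaled history is short.** Consider player 1, and put $z_j=Y_j/Y_j(b)$. Then $Az_j=Bz_j+g$ and $\|z_j\|_1\le1/\alpha$. So every $\alpha\sigma'$-best response to $Y_j/\|Y_j\|_1$ belongs to $\mathrm{Near}(z_j)$. By monotonicity,
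$$\|z_j-z_{j-1}\|_1\le\frac{\|Y_j\|_1-\|Y_{j-1}\|_1}{Y_0(b)}+\|Y_J\|_1\Big(\frac1{Y_{j-1}(b)}-\frac1{Y_j(b)}\Big).$$
Each term telescopes to at most $1/\alpha$. The path $0,z_0,\dots,z_J$ therefore has length at most $3/\alpha$. Theorem 3 bounds the number of responses by
$$C\big(36\kappa^2(\alpha\sigma)^{-2}\ln N+\ln(4N/\delta)\big)\le K'_\alpha.\qquad∎$$

## B Proofs for Implicit VDO

### B.1 Approximate equilibria: Theorem 11(1) and (3)

Work on the event of Corollary 4 or Corollary 8, as appropriate. Step 2 terminates, because each iteration either accepts or inserts a strategy. Its number of acceptances is the least $J$ with $2(1-\rho)^J\le\varepsilon$. Thus
$$J\le1+\rho^{-1}\ln(2/\varepsilon),\qquad(1-\rho)^J\ge\varepsilon/4.$$
The initial exploitability is at most 2, so Lemma 10 gives the required accuracy. The number of calls is at most $2(J+|\Pi_1|+|\Pi_2|)$.

Let $y_0,\dots,y_J$ be the initial and accepted column strategies. Every query $y'$, accepted or not, is within distance $2\rho$ of some $y_j$. Its answer is therefore a $4\rho$-best response to $y_j$. The same holds for the other player.

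**Bonus model.** Here $4\rho=\sigma$, and the path $y_0,\dots,y_J$ has length at most $2\rho J\le1+2\ln(2/\varepsilon)$. By Corollary 4, each population has size $O(K\ln(2/\varepsilon))$. The same bound holds for $J$.

**Entrywise model.** The vectors $Y_j=(1-\rho)^{-j}y_j$ are coordinatewise nondecreasing. The first is a coordinate vector, and $\|Y_J\|_1\le4/\varepsilon$. Corollary 8 applies with $\alpha=\varepsilon/4$, and its tolerance $\alpha\sigma/(2\kappa)$ equals $4\rho$. Each population has size at most $1+K'_{\varepsilon/4}$, and $J=O(K'_{\varepsilon/4})$. ∎

### B.2 Approximate equilibria are close to exact ones

Let $v$ be the value of $A$. Call a strategy *$\varepsilon$-optimal* if it guarantees its player the value up to an error $\varepsilon$. Both strategies in a profile of exploitability at most $\varepsilon$ are $\varepsilon$-optimal.

**Lemma 13.** *In the bonus model, let $\varepsilon=\delta^2\sigma^3/(24N)^2$. With probability at least $1-\delta$, each player's set of $\varepsilon$-optimal strategies has $\ell_1$-diameter at most $\sigma/4$.*

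*Proof.* Fix a row $a$ and condition on all bonuses except $t=g_1(a)$. The value $\phi(t)$ is a maximum, over row strategies $x$, of affine functions of $t$ with slopes $x_a\in[0,1]$. For $\lambda>0$, the function $Q(t)=(\phi(t+\lambda)-\phi(t))/\lambda$ is therefore nondecreasing with values in $[0,1]$.

An $\varepsilon$-optimal $x$ satisfies $\phi(t\pm\lambda)\ge\phi(t)-\varepsilon\pm\lambda x_a$. Hence
$$Q(t-\lambda)-\varepsilon/\lambda\le x_a\le Q(t)+\varepsilon/\lambda.$$
We have $\int_{\mathbb R}(Q(t)-Q(t-\lambda))\,dt\le\lambda$, and the density of $t$ is at most $1/\sigma$. The displayed interval thus has expected length at most $\lambda/\sigma+2\varepsilon/\lambda$. At $\lambda=\sqrt{\varepsilon\sigma}$, this equals $3\sqrt{\varepsilon/\sigma}$.

The same argument applies to columns. Summing over all strategies, the two diameters have expected total at most $6N\sqrt{\varepsilon/\sigma}=\delta\sigma/4$. Markov's inequality completes the proof. ∎

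### B.3 Exact equilibria: Theorem 11(2)

Work on the events of Corollary 4 and Lemma 13. Step 2 uses $O(K\ln(N/(\sigma\delta)))$ calls and returns a profile $(\bar x,\bar y)$. Fix an exact equilibrium $(x^*,y^*)$. By Lemma 13,
$$\|x^*-\bar x\|_1\le\sigma/4,\qquad\|y^*-\bar y\|_1\le\sigma/4.$$

**Step 3 is short.** Every query is within $\sigma/2$ of $\bar x$ or $\bar y$, so its answer is a $\sigma$-best response to that fixed strategy. By Corollary 4, Step 3 makes at most $2K$ insertions and $O(K)$ calls.

**The output is a saddle point on $X\times Y$.** Let $(x,y)$ be the output, and let $a^*\in\Pi_1$ be the last response to $y$. Given $x'\in X$, move all of its mass outside $\Pi_1$ to $a^*$. This does not lower its payoff against $y$. It also does not increase its distance from $\bar x$, because $\bar x$ is supported on $\Pi_1$. The result lies in $X\cap\Delta(\Pi_1)$, so $x'^\top Ay\le x^\top Ay$. Symmetrically, $x^\top Ay'\ge x^\top Ay$ for all $y'\in Y$.

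**The output is an equilibrium.** Since $x^*\in X$ and $y^*\in Y$,
$$v\le x^{*\top}Ay\le x^\top Ay\le x^\top Ay^*\le v,$$
so all these quantities equal $v$. For any column $b$, the strategy $y'=(1-\frac\sigma8)y^*+\frac\sigma8e_b$ lies in $Y$. Therefore
$$v\le x^\top Ay'=\big(1-\tfrac\sigma8\big)v+\tfrac\sigma8\,x^\top Ae_b,$$
which gives $x^\top Ae_b\ge v$. So $x$ is optimal in the full game, and by symmetry so is $y$. ∎

## C Proof of Proposition 12

For $n$ a power of 4, let $H$ be the $n\times n$ tensor power of $\mathbf 1\mathbf 1^\top-2I_4$. It is symmetric with entries $\pm1$, and it satisfies $H^2=nI$ and $H\mathbf1=\sqrt n\,\mathbf1$.

**Part 1.** Choose $n\in[\sigma^{-2},4\sigma^{-2})$ and let $A^0=\frac12[H,-H]$. In $A^0$, a row strategy $x$ with support size $s$ guarantees exactly
$$-\tfrac12\|Hx\|_\infty\le-\tfrac12\|x\|_2\le-\frac1{2\sqrt s},$$
while the uniform strategy guarantees $-1/(2\sqrt n)$.

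With probability at least $1-\sigma$, all $3n$ bonuses lie in $[0,\nu]$, where $\nu=\sigma\ln(3n/\sigma)$. Every entry of $A$ is then within $\nu$ of the corresponding entry of $A^0$. If $x$ is $\sigma$-optimal in $A$, it follows that
$$\frac1{2\sqrt s}\le\frac1{2\sqrt n}+2\nu+\sigma=O(\sigma\ln(1/\sigma)).$$

**Part 2.** Let $n$ be the largest power of 4 not exceeding $1/(8\sigma^2)$. The rows of $B$ form $\ell$ blocks of size $n$. Its $N=(2n)^\ell$ columns are all concatenations of $\ell$ columns of $[H,-H]$.

The convex hull of the columns of $[H,-H]$ contains the Euclidean unit ball, because $\|H^{-1}w\|_1\le\|w\|_2$. The squared Euclidean norm of one block's bonus vector has mean $2n\sigma^2\le\frac14$ and variance $20n\sigma^4\le\frac52\sigma^2$. By Chebyshev's inequality, it exceeds 1 with probability at most $5\sigma^2$.

So with probability at least $1-5\sigma$, each block's bonus vector is cancelled by some mixture of the columns of $[H,-H]$. The product $y$ of these mixtures satisfies $By+g=0$. All $\ell n$ rows are then best responses to $y$.

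**Part 3.** Let $N=s^2$. For a set $I$ of $s$ rows, define
$$F_I=\min_{\|x\|_2=1,\ \operatorname{supp}x\subseteq I}\ \frac1N\sum_b\max\{0,-(x^\top G)_b\}.$$
For fixed $x$, each summand has mean $(2\pi)^{-1/2}$. Symmetrisation and the contraction inequality give $\mathbb EF_I\ge(2\pi)^{-1/2}-2\sqrt{s/N}$, which is at least $0.35$ for large $s$. The function $F_I$ is $N^{-1/2}$-Lipschitz in the Frobenius norm of $G$. Gaussian concentration therefore gives $\Pr(F_I<\frac14)\le e^{-N/200}$.

There are at most $N^s$ sets $I$, so with probability tending to one all of them have $F_I\ge\frac14$. Every mixed strategy $x$ on at most $s$ rows then earns at most $-\sigma\|x\|_2/4\le-\sigma/(4\sqrt s)$ against some column.

With probability at least $1-1/N$, the uniform row strategy guarantees $-2\sigma\sqrt{\ln N/N}$. For large $s$, this is at least $-\sigma/(8\sqrt s)$, and so is the value of the game. Exploitability is at least the value minus the row strategy's guarantee, which proves the claim. ∎
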